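# Large deviations speeds in the many sources asymptotic on long timescales: Sharp bounds for heavily loaded systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A queue with buffer $N^\alpha B$ and spare capacity $N^\beta C$ is fed by $N$ independent copies of a stationary marked point process. Cruise, Daly and Toh studied this system for $\alpha\le\beta$. We treat the rest of the heavily loaded regime, $0<\beta<1$ and $\alpha>\beta$, for sources with a finite effective bandwidth and Hurst parameter $0<H<1$. No mixing is assumed. A Gaussian model predicts large deviations speed $N^g$, where $g=2\alpha-1-2H(\alpha-\beta)$. For $0<g<\beta$ and regularly varying variance, we prove a sample path large deviations principle with the fractional Brownian rate function. We show by example that it can fail at every point with $g>\beta$. There we find an explicit $g^*$ such that, if $g^*<1$, the possible exponents of the speed fill exactly the interval $[\beta,g^*]$. If $g^*>1$, overflow can be impossible. More generally, we characterise the functions of $(\alpha,\beta)$ that occur as this exponent, truncated at $\alpha$ and outside countably many lines.

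## 1 Introduction

This paper asks how far the heavy-load results of Cruise, Daly and Toh [1] can be extended within their scaling framework. In that framework the buffer grows like $N^\alpha$ and the spare capacity like $N^\beta$, so the natural timescale for overflow is $N^{\alpha-\beta}$. For $\beta<1$ they obtain a Brownian rate function when $1-\beta<\alpha<\beta$, and a Gaussian rate function determined by the variance of one source when $1/2<\alpha=\beta$. The region $\alpha>\beta$, where the timescale diverges, is left open. We find where the variance still determines the large deviations in that region, and which speeds are possible where it does not.

The many sources asymptotic goes back to Weiss [2]. Its classical form, $\alpha=\beta=1$, was developed by Botvich and Duffield [3], Courcoubetis and Weber [4], and Likhanov and Mazumdar [5]. Wischik gave sample path versions in discrete time, both there [6] and for moderate deviations [7]. Cruise [8] treated $\alpha<\beta=1$.

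Long timescales have been approached in three main ways. Duffield [9] and Mandjes and Borst [10] first let $N\to\infty$ and then enlarge the buffer, keeping the load fixed. Norros [11] takes the input to be fractional Brownian motion; the resulting tail exponent was established by Duffield and O'Connell [12], and Chang, Yao and Zajic [13] prove moderate deviations results for a class of long-range dependent inputs. Finally, Mikosch, Resnick, Rootzén and Stegeman [14] and Gaigalas and Kaj [15] let the number of sources and the timescale grow together, and obtain weak limits for particular heavy-tailed models.

It is known from modelling studies such as [16] that the Hurst parameter alone need not predict losses. For a single stationary process, Tsirelson [17] showed that moderate deviations on different scales can be unrelated. We know of no earlier sharp bounds on the speed over all sources with a given Hurst parameter.

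We work with sources that have a finite effective bandwidth and Hurst parameter in $(0,1)$, and make three contributions.

- We prove a lower bound on the overflow probability, valid for infinitely many $N$, and show that its exponent is attained. This gives the exact range of possible speeds at each point, apart from one line (Theorem 4.2).
- For regularly varying variance, we extend the Gaussian sample path principle to the largest open region in which it holds for every such source with a given Hurst parameter (Theorem 4.3).
- We describe how the speeds of one source at different points $(\alpha,\beta)$ are related, and realise every possibility by an ergodic point process (Theorem 4.4).

The key step is Lemma 5.3, which shows that a stationary source cannot hide its variance entirely in downward fluctuations. Its proof iterates over dyadic times, a device familiar from maximal inequalities such as that of Peligrad and Utev [18]. The extremal examples are modelled on the heavy-tailed sources of [14, 15]. No result of [1] is used in our proofs.

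Section 2 sets out the scaling and Section 3 the notation for the traffic. The results are in Section 4 and their proofs in Section 5.

## 2 Model and scaling framework

Let $A(0,t)$ be the work brought by one source in the $t$ time units before the origin, and let $\mu=\mathbb EA(0,1)\in(0,\infty)$. Put $S(t)=A(0,t)-\mu t$, and let $S^{\oplus N}$ be the sum of $N$ independent copies of $S$. With service rate $N\mu+N^\beta C$, the stationary workload and the overflow probability are

$$Q^{(N)}=\sup_{t\ge0}\big[S^{\oplus N}(t)-N^\beta Ct\big],\qquad p_N=\mathbb P\big(Q^{(N)}>N^\alpha B\big),$$

where $B,C>0$. Throughout, $0<\beta<1$ and $\alpha>\beta$. We write

$$\delta=\alpha-\beta,\qquad T=N^{\delta},\qquad y=\frac{\alpha-1}{\delta}<1 ,$$

so that $N^{\alpha-1}=T^y$. The level sets of $y$ lie on lines through $(1,1)$.

The scaled process of [1] is $\tilde A^N(t)=N^{-\alpha}S^{\oplus N}(Tt)$. In terms of it, $p_N=\mathbb P(f_C(\tilde A^N)>B)$, where $f_C(x)=\sup_{t\ge0}(x(t)-Ct)$.

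We measure the speed by the exponent

$$\sigma=\sigma(\alpha,\beta)=\liminf_{N\to\infty}\sigma_N,\qquad \sigma_N=\min\Big\{\alpha,\ \frac{\log(1+|\log p_N|)}{\log N}\Big\},$$

with $|\log0|=\infty$. If $|\log p_N|=N^{s+o(1)}$ with $0\le s\le\alpha$, then $\sigma=s$. An upper bound on $\sigma$ that is smaller than $\alpha$ is a lower bound on $p_N$ for infinitely many $N$.

## 3 Traffic assumptions and associated spaces

A *source* is a stationary simple point process with positive marks, and $v(t)=\operatorname{Var}A(0,t)$ is its variance function. Its Hurst parameter is

$$H=\limsup_{t\to\infty}\frac{\log v(t)}{2\log t}.$$

Let $\mathcal D_0$ be the space of real cadlag functions on $[0,\infty)$ with $x(0)=0$ and $x(t)/(1+t)\to0$. It carries the norm $\|x\|_s=\sup_t|x(t)|/(1+t)$, and large deviations bounds refer to sets in the $\sigma$-field generated by the coordinates. Let $\mathcal R_H$ be the reproducing kernel Hilbert space of fractional Brownian motion with variance $t^{2H}$.

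Several quantities take different forms on the two sides of $H=1/2$:

| | $H\le 1/2$ | $H>1/2$ |
|---|---|---|
| $g$ | $2\alpha-1-2H\delta$ | $2\alpha-1-2H\delta$ |
| $g^*$ | $g$ | $\alpha-\dfrac{1-\beta}{2-2H}$ |
| $D_H$ | $H$ | $\dfrac1{3-2H}$ |
| $q_H(u)$ | $2H-1$ | $(2H-1)\min\{u,1\}$ |

**Definition 3.1.** Let $0<H<1$. A pair $(D,q)$, with $0<D\le1$ and $q:[D,\infty)\to\mathbb R$, is *$H$-admissible* if:

1. $q(D)\le2D-1$, and $q=2H-1$ on $[1,\infty)$;
2. for $H\le1/2$, $q$ is constant;
3. for $H>1/2$, $q(u)$ is non-decreasing and $q(u)/u$ is non-increasing.

An *$H$-profile* is a non-increasing function $U:(-\infty,1)\to[0,\infty)$ such that, for some $H$-admissible pair,

$$U(y)=\min\{u\ge D:\ 1+q(u)-u\le y\}\qquad\text{for all }y<D. \tag{1}$$

An admissible $q$ is continuous and satisfies $q_H\le q<1$. Condition 1 therefore forces $D\ge D_H$, and $(D,q_H)$ is admissible for every $D\in[D_H,1]$.

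The map $u\mapsto1+q(u)-u$ decreases strictly to $-\infty$. For $H>1/2$, this follows by writing it as $1-u(1-q(u)/u)$ and noting that $q(D)<D$. Its value at $D$ is at most $D$. Hence a profile is continuous on $(-\infty,D)$, with $U(D-)=D$. On $[D,1)$ a profile is constrained only by monotonicity.

## 4 Results

**Assumptions 4.1.**

1. There exist $\theta_0>0$ and $K<\infty$ such that $\log\mathbb Ee^{\theta_0A(0,t)}\le Kt$ for all $t\ge1$.
2. $0<H<1$.

The first condition is what we mean by a finite effective bandwidth. It holds for every source that brings a bounded amount of work per unit time. It also holds for renewal processes and for Cox processes of bounded intensity, with independent, identically distributed marks having an exponential moment.

Call a source *regular* if it has all of the following properties:

- it is ergodic, has unit marks, and has gaps between points in $[1/3,1]$;
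- $v(t)\sim ct^{2H}/\log^2t$ for some $c>0$;
- it satisfies Assumptions 4.1 and the hypotheses of the small buffer heavy-load theorem of [1] (Assumptions 4.7 there).

**Theorem 4.2.** *Fix $H\in(0,1)$, $0<\beta<1$ and $\alpha>\beta$. As the source ranges over those satisfying Assumptions 4.1 with Hurst parameter $H$, the set of values of $\sigma(\alpha,\beta)$ is*

1. *the single point $\max\{g,0\}$, if $g\le\beta$;*
2. *the interval $[\beta,g^*]$, if $g>\beta$ and $g^*<1$;*
3. *the interval $[\beta,\alpha]$, if $g^*>1$.*

*Each value is attained by a regular source for which $\sigma_N$ converges. In case 3 there is a regular source with $p_N=0$ for all large $N$.*

Thus, in case 2, every source satisfies $p_N\ge\exp(-N^{g^*+\varepsilon})$ for infinitely many $N$, for each $\varepsilon>0$, and $g^*$ cannot be lowered. In case 1 we can identify the rate function.

**Theorem 4.3.** *Let Assumptions 4.1 hold, let $v$ be regularly varying with index $2H$, and suppose that $0<g<\beta$. Then $\tilde A^N$ satisfies a large deviations principle in $(\mathcal D_0,\|\cdot\|_s)$ with speed $s_N=N^{2\alpha-1}/v(T)$ and good rate function*

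$$I(x)=\tfrac12\|x\|_{\mathcal R_H}^2\quad(x\in\mathcal R_H),\qquad I(x)=\infty\quad\text{otherwise}.$$

*Moreover,*

$$\frac{\log p_N}{s_N}\to-\frac12\Big(\frac B{1-H}\Big)^{2-2H}\Big(\frac CH\Big)^{2H}. \tag{2}$$

*For every $H\in(0,1)$ there is a regular source for which both conclusions fail at every point with $g>\beta$.*

Theorem 4.2 is a consequence of the following classification.

**Theorem 4.4.** *(a) For each source satisfying Assumptions 4.1 there is an $H$-profile $U$, not depending on $B$ or $C$, such that for all $0<\beta<1$ and $\alpha>\beta$,*

$$\big(\alpha-\delta\,U(y-)\big)^+\le\sigma(\alpha,\beta)\le\big(\alpha-\delta\,U(y+)\big)^+. \tag{3}$$

*(b) For each $H\in(0,1)$ and each $H$-profile $U$, there is a regular source with Hurst parameter $H$ that satisfies (3). For this source, $\sigma_N$ converges whenever $U$ is continuous at $y$.*

The two sides of (3) agree outside countably many lines. For small buffers the classification reduces to two numbers.

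**Corollary 4.5.** *Under Assumptions 4.1 there is $D\in[D_H,1]$ such that*

$$\sigma(\alpha,\beta)=\big(\min\{2\alpha-1-2H\delta,\ \alpha-D\delta\}\big)^+\qquad\text{whenever }0<\beta<\alpha\le1.$$

*Every such pair $(H,D)$ is realised by a regular source.*

The condition $g<\beta$ says that the Gaussian prediction for $|\log p_N|$ is of smaller order than the spare capacity. Beyond that line, the prediction can only be too optimistic about the speed when $H\le1/2$ and $g<1$. When $H>1/2$ it can err in either direction. For example, at $H=3/4$ and $(\alpha,\beta)=(1.8,0.5)$ the Gaussian exponent is $0.65$, while the possible exponents fill $[0.5,0.8]$.

The source-independent speed found in [1] for $\alpha<\beta$ has no counterpart at any point with $\alpha>\max\{\beta,1/2\}$. Indeed, Theorem 4.2 gives $\sigma\to(2\beta-1)^+$ as $H\uparrow1$. As $H\downarrow0$, regular sources give values of $\sigma$ with lower limit at least $\min\{2\alpha-1,\beta\}$, which is larger.

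We do not identify a rate function when $g\ge\beta$, and we do not distinguish speeds faster than $N^\alpha$. Theorem 4.2 omits the line $g^*=1$.

## 5 Proofs of theorems

We first bound $p_N$ in terms of one source and prove the doubling inequality. These give Theorem 4.4(a). We then construct the examples, and finally treat the Gaussian region. Assumptions 4.1 are in force except in Section 5.3, where they are verified.

### 5.1 Preliminary lemmas

Put $\theta_1=\theta_0/4$. For $T\ge1$ and $t\le T$ we have $\mathbb Ee^{\theta_0|S(t)|}\le e^{(K+\theta_0\mu)T}$. By Markov's inequality there are constants $K_1,K_2$ such that

$$\mathbb E\big[(1+|S(t)|^3)e^{\theta_1|S(t)|};\ |S(t)|>K_1T\big]\le K_2e^{-T}\qquad(t\le T,\ T\ge1). \tag{4}$$

Let $\phi(z)=e^z-1-z$. For $|\theta|\le\theta_1$ define

$$L_T(\theta)=\sup_{t\le T}\log\mathbb Ee^{\theta S(t)},\qquad G_T(\theta)=e^{L_T(\theta)}-1=\sup_{t\le T}\mathbb E\phi(\theta S(t)).$$

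The function $L_T$ is non-negative and convex, and it vanishes at $0$.

**Lemma 5.1.** *For all $\tau,\gamma>0$ and $|\theta|\le\theta_1$,*

$$\mathbb P\big(\theta S^{\oplus N}(t)>\gamma\lceil t/\tau\rceil\text{ for some }t>0\big)\le(N\tau+2)\exp\big(|\theta|\mu+NL_\tau(\theta)-\gamma\big).$$

*Proof.* Let $W_k$ be the supremum of $\theta[S^{\oplus N}(t)-S^{\oplus N}((k-1)\tau)]$ over $t\in[(k-1)\tau,k\tau]$. This sequence is stationary. On the event in question, $W_1+\dots+W_n>n\gamma$ for some $n$. By Jensen's inequality, $n^{-1}\sum_{k\le n}e^{W_k}>e^\gamma$ for that $n$.

The maximal ergodic inequality [19] states that $\mathbb P(\sup_nn^{-1}\sum_{k\le n}\xi_k>c)\le\mathbb E\xi_1/c$ for any stationary non-negative sequence. Our probability is therefore at most $e^{-\gamma}\mathbb Ee^{W_1}$.

Cover $[0,\tau]$ by a grid of mesh at most $1/N$, with at most $N\tau+2$ points including both ends. Since cumulative work is non-decreasing, $W_1$ exceeds the maximum of $\theta S^{\oplus N}$ on the grid by at most $|\theta|\mu$. Bounding a maximum of exponentials by their sum completes the proof. $\square$

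**Lemma 5.2.** *Let $b=(B+C)N^{\alpha-1}$. For all large $N$, and every $\vartheta\in(0,\theta_1]$ with $L_T(\vartheta)>2\vartheta b$,*

$$p_N\ge\exp(-25-3\vartheta Nb).$$

*Proof.* Choose $t\le T$ such that $\Lambda(\theta)=\log\mathbb Ee^{\theta S(t)}$ satisfies $\Lambda(\vartheta)>2\vartheta b$. By convexity, $\Lambda'(\vartheta)>2b$. Let $\theta$ be the least positive number for which

$$\Lambda'(\theta)\ge2b\qquad\text{and}\qquad N\theta\Lambda'(\theta)\ge16 .$$

Both conditions hold at $\max\{\vartheta,8/(Nb)\}$, so $\theta\le\theta_1$ for large $N$. At $\theta$ one of them is an equality. Writing $m=\Lambda'(\theta)$, we obtain $N\theta m\le\max\{16,2\vartheta Nb\}$.

For real $s$ we have $s^2e^{\theta s}\le(\theta^{-1}+s^+)\,s(e^{\theta s}-1)$, and $s(e^{\theta s}-1)\ge0$. Also $m=e^{-\Lambda(\theta)}\mathbb E[S(t)(e^{\theta S(t)}-1)]$ and $\Lambda\ge0$. Hence (4) gives

$$\Lambda''(\theta)\le(\theta^{-1}+K_1T)\,m+K_2e^{-T}.$$

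Tilt each source by $e^{\theta S(t)-\Lambda(\theta)}$. By Chebyshev's inequality, the tilted probability that $|S^{\oplus N}(t)-Nm|\ge Nm/2$ is at most

$$\frac{4\Lambda''(\theta)}{Nm^2}\le\frac14+\frac{2K_1N^{-\beta}}{B+C}+\frac{K_2e^{-T}}{Nb^2}\le\frac12$$

for large $N$. On the complementary event, $S^{\oplus N}(t)>Nb\ge N^\alpha B+N^\beta Ct$, so overflow occurs. Undoing the tilt gives $p_N\ge\frac12\exp(-\frac32N\theta m)$, which proves the claim. $\square$

Let $\psi(z)=z^2$ for $|z|\le1$ and $\psi(z)=2|z|-1$ otherwise. Then $\psi(z)\le z^2$ and $\psi\le4\phi$ everywhere, and $\phi\le\psi$ on $(-\infty,1]$. Define

$$V_T(\theta)=\sup_{t\le T}\mathbb E\psi(\theta S(t)),\qquad P_T=\sup_{t\le T}\|S(t)^+\|_2 .$$

The next lemma says that $V_t$ grows at least linearly in $t$, unless the upward fluctuations are large.

**Lemma 5.3.** *For $t,\theta>0$ and every integer $k\ge1$,*

$$V_t(\theta)^{1/2}\le2^{-k/2}\,V_{2^kt}(\theta)^{1/2}+3\theta\sum_{j=0}^{k-1}2^{-j/2}P_{2^jt}.$$

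*Proof.* Put $\rho(\xi)=(\mathbb E\psi(\theta\xi))^{1/2}$. The function $\sqrt\psi$ is increasing and concave on $[0,\infty)$. Therefore $\rho$ is monotone in $|\xi|$ and, by Minkowski's inequality, subadditive. Also $\rho(\xi)\le\theta\|\xi\|_2$.

Let $S_1=S(s)$ and $S_2=S(2s)-S(s)$, which have the same law. Then

$$S_1^-+S_2^-\le S(2s)^-+S_1^++S_2^+ .$$

As $\psi$ is convex and vanishes at $0$, it is superadditive on $[0,\infty)$. Thus $\rho(S_1^-+S_2^-)\ge\sqrt2\,\rho(S(s)^-)$, and

$$\rho(S(s)^-)\le2^{-1/2}\rho(S(2s)^-)+\sqrt2\,\theta P_s .$$

Iterate this $k$ times, use $\rho(S(s))\le\rho(S(s)^-)+\theta P_s$, and take the supremum over $s\le t$. $\square$

### 5.2 Framework for the bounds on the speed

For $u>0$ define, with $T$ running through the reals,

$$\chi(u)=\limsup_{T\to\infty}\frac{\log\big(T^uL_T(T^{-u})\big)}{\log T}.$$

Since $L_T(\theta)/\theta$ is non-decreasing and at most $KT/\theta_0$, the function $\chi$ is non-increasing and at most $1$. Put

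$$D=\inf\{u>0:\chi(u)<u\}\le1,\qquad q(u)=\chi(u)+u-1\quad(u>D).$$

**Lemma 5.4.** *The function $q$ extends continuously to $[D,\infty)$, and $(D,q)$ is $H$-admissible.*

*Proof.* Fix $D<u'<u$, and put $\theta=T^{-u}$ and $\theta'=T^{-u'}$. Both $L_T(\theta)$ and $L_T(\theta')$ tend to $0$. In particular $L_T(\theta)\sim G_T(\theta)$. For large $T$ and all $t\le T$,

$$\mathbb E\big[e^{\theta S(t)};\ \theta S(t)>1\big]\le e^{1-\theta'/\theta}\,\mathbb Ee^{\theta'S(t)}\le2\exp\big(1-T^{u-u'}\big).$$

It follows that

$$\tfrac14V_T(\theta)\le G_T(\theta)\le V_T(\theta)+2\exp\big(1-T^{u-u'}\big).$$

The ratio $\psi(\theta s)/\theta^2$ is non-increasing in $\theta$. Since $v$ is not identically zero, $V_T(\theta)\ge c\theta^2$ for some $c>0$ and all large $T$. The error term above is therefore negligible, and

$$1+q(u)=\limsup_{T\to\infty}\frac{\log\big(T^{2u}V_T(T^{-u})\big)}{\log T}\qquad(u>D). \tag{5}$$

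The same monotonicity shows that $q$ is non-decreasing. As $\chi$ is non-increasing, $q$ is Lipschitz and extends continuously to $D$.

For $u>1$, (4) gives $T^{2u}V_T(T^{-u})=\sup_{t\le T}v(t)+o(1)$. Hence $q=2H-1$ on $[1,\infty)$.

Next, $\frac12(z^+)^2\le\phi(z)$ gives, for each $u>D$,

$$P_T^2\le2T^{2u}G_T(T^{-u})\le T^{1+q(u)+o(1)}. \tag{6}$$

Let $D<u<w$. Apply Lemma 5.3 with $t\to\infty$ and

$$T=t^{w/u},\qquad\theta=t^{-w}=T^{-u},\qquad k=\lfloor\log_2(T/t)\rfloor .$$

Divide by $\theta\sqrt t$, and use $T/2\le2^kt\le T$ together with (5) and (6). This gives

$$\Big(\frac{V_t(t^{-w})}{t^{1-2w}}\Big)^{1/2}\le\Big(\frac{2V_T(T^{-u})}{T^{1-2u}}\Big)^{1/2}+3\sum_{j<k}\frac{P_{2^jt}}{\sqrt{2^jt}}\le t^{o(1)}\max\{T^{q(u)/2},t^{q(u)/2}\}.$$

By (5) at $w$, we conclude that

$$q(w)\le\max\Big\{q(u),\ \frac wu\,q(u)\Big\}\qquad(D<u<w). \tag{7}$$

If $q(u)\le0$, then (7) and monotonicity make $q$ constant on $[u,\infty)$, and so equal to $2H-1$ there. For $H\le1/2$ this applies to every $u>D$. For $H>1/2$ it applies to none, and (7) then says that $q(u)/u$ is non-increasing.

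Finally, $\chi(u)<u$ means $q(u)<2u-1$ for $u>D$. Together with $q\ge q_H$, this gives $D\ge D_H>0$ and $q(D)\le2D-1$. $\square$

**Proof of Theorem 4.4(a).** Define

$$U(y)=\inf\{u>0:\chi(u)<y\}. \tag{8}$$

For $u<D$ we have $\chi(u)\ge D$, by monotonicity and the definition of $D$. For $u>D$ we have $\chi(u)=1+q(u)-u$. Thus (1) holds, and $U$ is an $H$-profile.

Suppose that $\chi(u)<y$, and put $\theta=T^{-u}$ and $c=\min\{B,C\}$. Then $NL_T(\theta)=o(\theta N^\alpha)$. Also,

$$N^\alpha B+N^\beta Ct\ge cN^\alpha\lceil t/T\rceil .$$

Lemma 5.1 with $\tau=T$ and $\gamma=c\theta N^\alpha$ now gives

$$p_N\le N^{O(1)}\exp\big(-\tfrac c2N^{\alpha-\delta u}\big).$$

Hence $\sigma\ge(\alpha-\delta U(y))^+$, which implies the first inequality in (3).

The second inequality is trivial if $U(y+)=0$. Otherwise let $0<u<U(y+)$, so that $\chi(u)>y$. There are $\varepsilon>0$ and $T_k\to\infty$ with $L_{T_k}(T_k^{-u})\ge T_k^{y+\varepsilon-u}$. Take $N=\lceil T_k^{1/\delta}\rceil$ and $\vartheta=T_k^{-u}$. Then $T\ge T_k$ and $T/T_k\to1$, so Lemma 5.2 applies for large $k$. It gives

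$$|\log p_N|\le25+O(N^{\alpha-\delta u}). \tag{9}$$

Letting $u\uparrow U(y+)$ proves (3). $\square$

If the upper limit defining $\chi(u)$ is a limit, then (9) holds for all large $N$. Consequently $\sigma_N$ converges at continuity points of $U$, provided that this is so for all but one value of $u$.

### 5.3 Construction of the sources

We prove Theorem 4.4(b). Fix an $H$-profile $U$ and its pair $(D,q)$.

**Step 1: the point process.** A *tent* with parameters $e\le x\le f\le r$ is a function $\zeta$ that rises linearly from $0$ to $x$ in time $r$, and then falls linearly to $0$ in time $f$. It is zero elsewhere.

Given a probability law $\pi$ on tents, concatenate independent tents with law proportional to $\pi/(r+f)$, and let $Z$ be the stationary version of this regenerative process. The tent covering any given time has law $\pi$, and the position within that tent is uniform. The process $Z$ is non-negative and $1$-Lipschitz.

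Let $\omega$ be uniform on $[0,1)$ and independent of $Z$. Place a point with unit mark at each time $t$ for which

$$2t+Z(t)+\omega\in\mathbb Z .$$

This point process is stationary, with $\mu=2$ and gaps in $[1/3,1]$. In particular it satisfies Assumption 4.1.1.

The tent lengths below have a density, so $Z$ is mixing (see [20]). The point process is a factor of the product of $Z$ with a rotation of the circle, and is therefore ergodic.

Put $\Delta(t)=Z(t)-Z(0)$. Given $Z$, the difference $S(t)-\Delta(t)$ has mean zero and lies in an interval of length $1$. Jensen's inequality and Hoeffding's lemma [21] give

$$0\le\log\mathbb Ee^{\theta S(t)}-\log\mathbb Ee^{\theta\Delta(t)}\le\theta^2/8,\qquad v(t)=\mathbb E\Delta(t)^2+O(1). \tag{10}$$

**Step 2: the law of the tents.** Let $\nu(dx)=dx/(x\log^2x)$, a probability measure on $[e,\infty)$. We use two types of tent.

*Type I.* Let $\mathcal W=\{D\}$ if $H\le1/2$, and $\mathcal W=(\mathbb Q\cap(D,1))\cup\{1\}$ if $H>1/2$. For $w\in\mathcal W$ put $\kappa=2-q(w)/w$ and

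$$r=x^{1/D},\qquad f=x^{1/w},\qquad \pi_w(dx)=r\,x^{-\kappa}\,\nu(dx).$$

Admissibility gives $\kappa\ge2-q(D)/D\ge1/D$, so $\pi_w$ has mass at most $1$. Note that $x^{2-\kappa}=f^{q(w)}$.

*Type II.* For each rational $a\in(D,1)$ with $U(a)>0$, put

$$r=f=x^{1/a},\qquad \pi_a'(dx)=\exp\big(-r^{a-U(a)}\big)\,\nu(dx).$$

Here $U(a)\le D<a$, so the constant $c_a=1+\sup_rr^2\exp(-\frac12r^{a-U(a)})$ is finite.

Take $\pi=\sum_w\varepsilon_w\pi_w+\sum_a\varepsilon_a'\pi_a'$, with positive weights normalised so that $\pi$ has mass $1$. Choose the weights so that

$$\sum_w\varepsilon_w(1+C_w)<\infty,\qquad\sum_a\varepsilon_a'c_a<\infty,$$

where the constant $C_w$, defined in Step 3, depends only on $\pi_w$.

**Step 3: the variance.** Let $E_t$ be the event that a tent ends in $(0,t]$, and define

$$\tilde v(t)=\int\frac1{r+f}\int_{\mathbb R}\big(\zeta(s+t)-\zeta(s)\big)^2\,ds\,d\pi .$$

Splitting the inner integral at $s=0$ shows that

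$$\tilde v(t)=\mathbb E[\Delta(t)^2;E_t^c]+\mathbb E[Z(0)^2+Z(t)^2;E_t]=\mathbb E\Delta(t)^2+2\,\mathbb E[Z(0)Z(t);E_t]. \tag{11}$$

Type II tents contribute at most $2\sum_a\varepsilon_a'c_a$ to $\tilde v$.

For type I, let $J(z,\rho)=\int(\zeta(s+z)-\zeta(s))^2ds$ for the tent of height $1$, rise time $\rho\ge1$ and fall time $1$. We have

$$J(z,\rho)\le2\min\{z,z^2\},\qquad J(z,1)\le4\min\{1,z^2\}.$$

As $\rho\to\infty$, $J(z,\rho)$ has a positive limit, because the shifts lying wholly before the peak contribute $O(z^2/\rho)$.

Substituting $f=ts$, the contribution of $\pi_w$ to $\tilde v(t)$ is

$$\tilde v_w(t)=\frac{t^{1+q(w)}}{w\log^2t}\int_{ts\ge e^{1/w}}s^{q(w)}\,\frac{\rho}{1+\rho}\,J(1/s,\rho)\,\frac{\log^2t}{\log^2(ts)}\,ds,\qquad\rho=(ts)^{w/D-1}.$$

The last fraction is at most $(1+|\log s|)^2$. If $H>1/2$, then $0<q(w)<1$. If $H\le1/2$, then $\rho=1$ and $q(w)=2H-1$. In both cases dominated convergence shows that the integral tends to a finite positive limit.

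Hence $C_w=\sup_{t\ge2}\tilde v_w(t)\,t^{-2H}\log^2t$ is finite. Some $w\in\mathcal W$ has $q(w)=2H-1$. Dominated convergence in the sum over $w$ therefore gives $\tilde v(t)\sim ct^{2H}/\log^2t$ with $c>0$.

It remains to bound the cross term in (11). For every $M$, the Cauchy–Schwarz inequality gives

$$\mathbb E[Z(0);E_t]\le M+\tilde v(t)^{1/2}\,\mathbb P(Z(0)>M)^{1/2},$$

and the same bound holds for $\mathbb E[Z(t);E_t]$. Both quantities are thus $o(\tilde v(t)^{1/2})$.

Write $\mathbb E^0$ for expectation when a tent starts at time $0$. At most one tent starts in any unit interval, tents are $1$-Lipschitz, and their mean length is finite. Hence, for $s\le t$,

$$\mathbb E^0Z(s)\le\sum_{0\le k\le t}\mathbb E^0\sup_{[k,k+1]}\zeta\le\mathbb E^0\!\int_0^t\zeta+O(1)=\mathbb E^0[r+f]\;\mathbb E[Z(t);E_t]+O(1).$$

Conditioning on the end of the tent covering $0$ now gives $\mathbb E[Z(0)Z(t);E_t]=o(\tilde v(t))$. By (10) and (11), $v(t)\sim ct^{2H}/\log^2t$.

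**Step 4: upper bounds on $\chi$.** Let $t\le T$ and $\theta=T^{-u}$. For a tent, put

$$R=x\min\{1,T/r\},\qquad F=x\min\{1,T/f\}.$$

Then $\Delta(t)^+\le R$, evaluated on the tent covering $t$. Similarly $\Delta(t)^-\le F$, evaluated on the tent covering $0$. Moreover $\Delta(t)^-$ vanishes unless $[0,T]$ meets the falling part of that tent. Thus

$$\mathbb E\phi(\theta\Delta(t))\le\int\Big[\phi(\theta R)+\min\Big\{1,\frac{T+f}r\Big\}\psi(\theta F)\Big]d\pi . \tag{12}$$

For type I tents, $R\le T^D$. For type II tents,

$$F=R\le\min\{r,T\}^a\le T^{U(a)}r^{a-U(a)}. \tag{13}$$

*The case $u>D$.* Put $\Gamma=\theta^2T^{1+q(u)}$. We bound the integrand of (12), multiplied by the density of each component with respect to $\nu$.

For type I we have $\theta R\le1$. Since $1+Dq(w)/w\in(0,2)$, the first term gives at most

$$\theta^2R^2rx^{-\kappa}=\theta^2r^{1+Dq(w)/w}\min\{1,T/r\}^2\le\theta^2T^{1+Dq(w)/w}\le\Gamma .$$

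If $H\le1/2$, then $F=R$ and the second term obeys the same bound.

If $H>1/2$, the second term gives at most $(T+f)x^{-\kappa}\psi(\theta F)$, where $1<\kappa<2$. For $w\le u$, the inequality $\psi(z)\le z^2$ bounds this by

$$\theta^2(T+f)f^{q(w)}\min\{1,T/f\}^2\le2\theta^2T^{1+q(w)}\le2\Gamma .$$

For $w>u$, the inequality $\psi(z)\le2z^\kappa$ bounds it by

$$2\theta^\kappa(T+f)\min\{1,T/f\}^\kappa\le4T\theta^\kappa=4\theta^2T^{1+uq(w)/w}\le4\Gamma .$$

For type II, (13) gives $\theta R\le\frac12r^{a-U(a)}$ once $T^{D-u}\le\frac12$. Since $\phi(z)+\psi(z)\le2z^2e^z$ for $z\ge0$, and $R\le r$, the contribution is at most $2c_a\theta^2$.

Summing and using (10) gives $L_T(\theta)=O(\Gamma)$. Therefore $\chi(u)\le1+q(u)-u$.

*The case $u<D$.* Put

$$a^*(u)=\sup\big(\{D\}\cup\{a\in(D,1):U(a)>u\}\big).$$

Type I tents, and type II tents with $U(a)>u$, have $R\le T^{a^*(u)}$. By (13), the remaining tents contribute $O(1)$ to $\int e^{\theta R}d\pi$. Hence $L_T(\theta)=O(T^{a^*(u)-u})$, and $\chi(u)\le a^*(u)$.

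**Step 5: matching lower bounds.** All estimates in this step hold for every large $T$.

Let $u>D$, and take $w\in\mathcal W$ with $w\le u$. Consider the event that $[0,T]$ lies in the falling part of a tent from $\pi_w$ with $2T\le f\le4T$. Its probability is at least $cT^{1+q(w)-2w}/\log^2T$, and on it $\Delta(T)\le-cT^w$. Therefore

$$\mathbb E\phi(T^{-u}\Delta(T))\ge c'T^{1+q(w)-2u}/\log^2T .$$

The exponent here is negative, and the supremum of $q(w)$ over the permitted $w$ is $q(u)$. So $\chi(u)=1+q(u)-u$, as a limit.

Let $u<D$, and consider the event that $[0,T]$ lies in the rising part of a tent with $2T\le r\le4T$.

- For a fixed type I component, this has probability at least $T^{-O(1)}$, and on it $\Delta(T)\ge cT^D$. Hence $L_T(T^{-u})\ge c'T^{D-u}$.
- For a type II component with $U(a)>u$, it has probability at least $\exp(-O(T^{a-U(a)}))$, and on it $\Delta(T)\ge cT^a$. Hence $L_T(T^{-u})\ge c'T^{a-u}$.

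So $\chi(u)=a^*(u)$, again as a limit.

For this $\chi$, formula (8) gives the function $y\mapsto U(y-)$. Section 5.2 now yields (3) and the convergence of $\sigma_N$.

**Step 6: the hypotheses of [1].** Assumptions 4.7 of [1] consist of three conditions. The first, on short intervals, holds because an interval shorter than $1/3$ contains at most one point. The third, on the marks, is trivial.

The second asks that both iterated lower limits of $t\Psi(\mu+d,t)/(d^2\log t)$, as $t\to\infty$ and $d\to0$, be positive. Here $t\Psi(\mu+d,t)=\sup_\theta[\theta dt-\log\mathbb Ee^{\theta S(t)}]$.

For $t\ge1$ we have $|S(t)|\le2t$. Bennett's bound [21] and the inequality $(1+z)\log(1+z)-z\ge\frac z2\log(1+z)$ give, for $|d|\le1$,

$$t\Psi(\mu+d,t)\ge\frac{|d|}4\log\Big(1+\frac{2|d|t^2}{v(t)}\Big)\ge\frac{d^2}4\log\Big(1+\frac{2t^2}{v(t)}\Big).$$

Both lower limits are thus at least $(1-H)/2$. The source is regular, and Theorem 4.4(b) is proved. $\square$

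### 5.4 The range of possible speeds

**Proof of Theorem 4.2.** Put $U_*(y)=2H-y$ if $H\le1/2$, and $U_*(y)=(1-y)/(2-2H)$ if $H>1/2$. Direct calculation gives

$$g=\alpha-\delta(2H-y),\qquad g^*=\alpha-\delta U_*(y).$$

So $g\le\beta$ is equivalent to $y\le2H-1$. Likewise $g^*<1$ and $g^*>1$ are equivalent to $y<D_H$ and $y>D_H$, respectively. Note also that $2H-1<D_H$.

Every profile is continuous on $(-\infty,D_H)$ and equals $2H-y$ for $y\le2H-1$. With Theorem 4.4, this proves case 1. For $y>2H-1$ it also gives $U(y-)\le1$, and hence $\sigma\ge\beta$.

Suppose that $2H-1<y<D_H$. By (1), the number $u=U(y)\le1$ satisfies $1+q_H(u)-u\le y$. This says $u\ge U_*(y)$, so $\sigma\le g^*$. Conversely, the pair $(D,q_H)$ gives $U(y)=\max\{U_*(y),D\}$. As $D$ ranges over $[D_H,1]$, this takes every value in $[U_*(y),1]$. Theorem 4.4(b) completes case 2.

Suppose that $y>D_H$, and let $d\in[0,1]$. Take the pair $(\max\{d,D_H\},q_H)$, and set $U=d$ on $[D,1)$. This profile equals $d$ throughout $(D_H,1)$. It therefore gives $\sigma=\alpha-\delta d$, which covers $[\beta,\alpha]$.

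When $d=0$ there are no type II tents, so $S(t)\le t^{D}+1$ for all $t$, with $D=D_H$. Then

$$Q^{(N)}\le N\Big(1+\big(CN^{\beta-1}\big)^{-D/(1-D)}\Big).$$

Since $y>D$, the right-hand side is $o(N^\alpha)$. Thus $p_N=0$ for large $N$. $\square$

**Proof of Corollary 4.5.** Here $y\le0<D$. If $H\le1/2$, (1) gives $U(y)=\max\{2H-y,D\}$. If $H>1/2$, then $y<2H-1$ and $U(y)=2H-y>1\ge D$, so the same formula holds. Apply Theorem 4.4, using the pairs $(D,q_H)$ for the converse. $\square$

### 5.5 The case $0<g<\beta$

**Proof of Theorem 4.3.** The ergodic theorem shows that $S(t)/t$ converges almost surely. The limit is zero because $v(t)=o(t^2)$. Hence $\tilde A^N\in\mathcal D_0$.

Put $\theta_N=s_NN^{-\alpha}$. Since $s_N=N^{g+o(1)}$, we have

$$\frac{s_N}{\log N}\to\infty,\qquad\theta_NT=s_NN^{-\beta}\to0,\qquad N\theta_N^2v(T)=s_N .$$

Regular variation gives $\sup_{t\le\tau T}v(t)\sim\tau^{2H}v(T)$ for each $\tau>0$.

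*Finite-dimensional distributions.* Fix $M\ge1$, and let $\xi=\sum_j\lambda_jS(Tt_j)$ with $t_j\le M$ and $\sum_j|\lambda_j|\le M$. We have $|\phi(z)-z^2/2|\le|z|^3e^{|z|}$, and the right-hand side is convex. By (4),

$$\big|\mathbb E\phi(\theta_N\xi)-\tfrac12\theta_N^2\mathbb E\xi^2\big|\le\sup_{t\le MT}\mathbb E\big[|M\theta_NS(t)|^3e^{M\theta_N|S(t)|}\big]=O\big(\theta_NT\cdot\theta_N^2v(T)\big).$$

Since $\theta_N^2v(T)=s_N/N\to0$, it follows that, uniformly in such $\xi$,

$$\frac N{s_N}\log\mathbb Ee^{\theta_N\xi}=\frac{\mathbb E\xi^2}{2v(T)}+o(1). \tag{14}$$

The covariances of $S(T\cdot)/\sqrt{v(T)}$ converge to those of fractional Brownian motion. By the Gärtner–Ellis theorem [22, Theorem 2.3.6], the vector $(\tilde A^N(t_j))_j$ satisfies a large deviations principle with speed $s_N$. Its rate function is the Gaussian one, $z\mapsto\inf\{I(x):x(t_j)=z_j\text{ for all }j\}$.

*Approximation.* Apply Lemma 5.1 with block length $\tau T$, with $\theta=\pm\lambda\theta_N$ and with $\gamma=\lambda cs_N$. Using (14) and optimising over $\lambda$ gives

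$$\limsup_{N\to\infty}\frac1{s_N}\log\mathbb P\big(|\tilde A^N(t)|>c\lceil t/\tau\rceil\text{ for some }t>0\big)\le-\frac{c^2}{2\tau^{2H}}. \tag{15}$$

Let $\Pi_nx$ interpolate $x$ linearly at the multiples of $1/n$ in $[0,n]$, and be constant after time $n$. Then

$$\|x-\Pi_nx\|_s\le2\max_{0\le k<n^2}\ \sup_{t\le1/n}|x(k/n+t)-x(k/n)|+2\sup_{t\ge n}\frac{|x(t)|}t. \tag{16}$$

For the first term, use stationarity and (15) with $(\tau,c)=(1/n,\varepsilon)$. For the second, use (15) with $(\tau,c)=(n,\varepsilon n/2)$. We obtain

$$\limsup_{N\to\infty}\frac1{s_N}\log\mathbb P\big(\|\tilde A^N-\Pi_n\tilde A^N\|_s>4\varepsilon\big)\le-\frac{\varepsilon^2}8\min\{n^{2H},n^{2-2H}\}, \tag{17}$$

and the right-hand side tends to $-\infty$ with $n$.

*The large deviations bounds.* Every $x\in\mathcal R_H$ satisfies $|x(t)-x(s)|\le\|x\|_{\mathcal R_H}|t-s|^H$. Thus the level sets $\mathcal K_\ell=\{I\le\ell\}$ are compact in $\mathcal D_0$. By (16), $\Pi_n$ converges to the identity uniformly on each of them.

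Given $\ell$ and $\varepsilon$, choose $n$ so large that $\|x-\Pi_nx\|_s\le\varepsilon$ on $\mathcal K_\ell$ and, by (17),

$$\mathbb P(\|\tilde A^N-\Pi_n\tilde A^N\|_s>\varepsilon)\le e^{-(\ell+1)s_N}\qquad\text{for large }N .$$

The finite-dimensional principle for $\Pi_n\tilde A^N$ then gives

$$\liminf_{N\to\infty}\frac1{s_N}\log\mathbb P\big(\|\tilde A^N-x\|_s<3\varepsilon\big)\ge-I(x)\qquad(x\in\mathcal K_\ell),$$

$$\limsup_{N\to\infty}\frac1{s_N}\log\mathbb P\big(\operatorname{dist}(\tilde A^N,\mathcal K_\ell)\ge3\varepsilon\big)\le-\ell .$$

As the level sets are compact, these two bounds give the large deviations principle.

*The overflow probability.* The map $f_C$ is continuous on $\mathcal D_0$, since near any given path the supremum may be restricted to a fixed bounded interval. Also,

$$\inf\{I(x):f_C(x)\ge B\}=\inf_{t>0}\frac{(B+Ct)^2}{2t^{2H}}=\frac12\Big(\frac B{1-H}\Big)^{2-2H}\Big(\frac CH\Big)^{2H}.$$

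This is continuous in $B$, and (2) follows.

*Sharpness.* Take the regular source given by Theorem 4.4(b) for the pair $(1,q_H)$. Its profile equals $1$ for $y\ge2H-1$. At every point with $g>\beta$ it therefore has $|\log p_N|=N^{\beta+o(1)}=o(s_N)$. So (2) fails, and hence so does the large deviations principle that implies it. $\square$
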